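# Pooling Only Goes So Far: Near-Tight Approximation Bounds for Homogeneous Service Placement and Request Scheduling in Fully Pooled Edge Clouds

Claude

*Autonomous unpublished manuscript*

***Abstract*—Joint service placement and request scheduling (SPRS) asks how many users a group of edge clouds can serve when each cloud stores $R$ services, admits $K$ local users, and processes $W$ requests. He et al. proved the problem NP-hard and gave a greedy $1/2$-approximation for two special cases. Their simulations, and their reductions for the homogeneous case, assume full pooling, where any cloud may serve any user. We study homogeneous SPRS under full pooling, for each fixed $R$ and with $K$ and $W$ part of the input. We prove that it is NP-hard to approximate within any constant ratio above $1-1/(4R+2)$, even with unlimited computation. With unlimited computation, we achieve the ratio $1-1/(4R)-\epsilon$. With arbitrary $W$, we lose less than an additional $1/(4R^2)$. Unless P = NP, the best polynomial-time ratio is therefore $1-1/(4R)\pm O(1/R^2)$. In contrast, both greedy algorithms of He et al. have worst-case ratio exactly $1-1/e$ under full pooling, for every $R$.**

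***Index Terms*—mobile edge computing; service placement; request scheduling; hardness of approximation; iterative rounding.**

## I. Introduction

An edge cloud can hold only a few services, so operators connect nearby clouds and let them serve each other's users. He et al. [1] modeled such a system with three resources. One stored replica can answer many requests. Each request also needs computation at the cloud that processes it and bandwidth in the cell where it originates. They showed that maximizing the number of served users is NP-hard, and that a greedy algorithm achieves ratio $1/2$ if each cloud stores one service or has unlimited computation.

Their model allows each user its own set of candidate servers. However, both of their reductions for the homogeneous case, and all the simulations they report, let every cloud serve every user. We call this *full pooling*. The reductions establish no constant gap, and the simulated algorithms are nearly optimal. This leaves open whether the fully pooled problem has a polynomial-time approximation scheme (PTAS), is as hard as maximum coverage, or lies between the two.

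We show that it lies between them, and we locate it closely. The answer depends on a structural feature of the model: every cell brings an edge cloud with it, so the system has $R$ storage slots for each communication constraint. This surplus rules out the usual $1-1/e$ barrier. What remains is a loss of about $1/(4R)$, which no efficient algorithm can avoid unless P = NP.

### A. Related Work

Later work on edge provisioning has treated budgets and multiple time scales [2], overlapping cells [3], and heterogeneous services [4]. For separable assignment and distributed caching, where a request consumes resources only at its server, Fleischer et al. [5] gave ratios approaching $1-1/e$ and a matching hardness result. These works do not give a threshold for full pooling.

Without communication constraints, fully pooled SPRS is class-constrained multiple knapsack [6], also known as data placement on parallel disks. Golubchik et al. [7] gave a PTAS for it, together with a packing theorem that we use in Section V. Our lower bound shows that the PTAS does not survive the addition of communication constraints.

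Without computation constraints, fully pooled SPRS is submodular maximization under a cardinality constraint, so the greedy algorithm achieves $1-1/e$ [8]. That ratio is optimal for maximum coverage [9], and tight ratios are also known for multi-coverage and concave coverage [10], [11]. Those hardness results do not require the budget to be at least the number of elements, as it is here. The closest study of large budgets is by Filmus, Schwartz, and Smal [12], who take the budget to be a constant fraction of the number of *sets*. Our budget is a multiple of the number of *elements*, and the number of sets is unrestricted.

We build on several established techniques. Our reduction attaches random functions to Label Cover, in the manner of partition systems [9], [11]. Our algorithm discards constraints once they become harmless, as in iterative rounding [14], [15], and combines two solutions on either side of a budget, as in Lagrangian methods [16]. Rounding up a basic solution in the usual way would lose about $1/R$. To obtain the constant $1/4$, we shrink the fractional solution gradually and stop when the freed slots can pay for the services that remain fractional.

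### B. Summary of Contributions

All results concern homogeneous, fully pooled SPRS. The storage capacity $R\ge1$ and the accuracy $\epsilon>0$ are arbitrary constants, while $K$ and $W$ are part of the input.

1) We prove that the ratio $1-\frac1{4R+2}+\epsilon$ is NP-hard to achieve, even with unlimited computation (Theorem III.3).

2) With unlimited computation, we achieve $1-\frac1{4R}-\epsilon$. In this case $1-\frac1{4R}$ is exactly the asymptotic integrality gap of the linear program (LP) of [1] (Proposition III.1 and Theorem IV.2).

3) For arbitrary $W$, we achieve $1-\frac1{4R}-\frac1{4R(R+2\sqrt R)}-\epsilon$ (Theorem V.2).

4) We show that the greedy algorithms GSP-ORS and GSP-GRS of [1] both have worst-case ratio exactly $1-1/e$ for every $R$ (Theorem VI.1).

Table I gives numerical values. The simulations in [1] use $R=5$ in the homogeneous case.

**TABLE I. Approximation ratios under full pooling (up to $\epsilon$)**

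| $R$ | Guarantee in [1] | Ours, any $W$ | Ours, unlimited $W$ | NP-hard above |
|---|---|---|---|---|
| 1 | 0.5 | 0.6666 | 0.75 | 0.8334 |
| 2 | 0.5 (unlimited $W$) | 0.8491 | 0.875 | 0.9 |
| 5 | 0.5 (unlimited $W$) | 0.9447 | 0.95 | 0.9546 |
| 10 | 0.5 (unlimited $W$) | 0.9734 | 0.975 | 0.9762 |

**Roadmap.** Section II defines the problem and Section III proves the lower bounds. Section IV gives the algorithm for unlimited computation, and Section V extends it to arbitrary $W$. Section VI analyzes the greedy algorithms. Section VII lists what remains open.

## II. Problem Formulation

### A. System Model

There is a set $N$ of $m$ edge clouds, a set $L$ of services, and an explicitly listed set $U$ of users. User $u$ requests service $l_u$ and is covered by one cloud. Let $U_n$ be the users covered by cloud $n$, and let $U^l$ be the users requesting $l$. For $S\subseteq L$, write $U(S)=\bigcup_{l\in S}U^l$.

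Each cloud plays two roles. As a *cell*, it admits at most $K$ of the users it covers. As a *server*, it stores at most $R$ services and processes at most $W$ admitted users from any cells. All three capacities are positive integers.

### B. Optimization Formulation

Let $x_{ln}$ indicate that server $n$ stores $l$, and let $y_{un}$ indicate that it processes $u$. Under full pooling, the program of [1] reads

$$
\begin{aligned}
\max\quad&\textstyle\sum_{u,n}y_{un}\\
\text{s.t.}\quad&\textstyle\sum_n y_{un}\le1&&\forall u,\\
&\textstyle\sum_l x_{ln}\le R,\quad \sum_{u\in U_n}\sum_{n'}y_{un'}\le K,\quad\sum_u y_{un}\le W&&\forall n,\\
&y_{un}\le x_{l_un},\quad x_{ln},y_{un}\in\{0,1\}&&\forall l,u,n.
\end{aligned}\tag{1}
$$

We write $\mathrm{OPT}$ for its optimum and $\mathrm{LP}$ for the optimum when the variables range over $[0,1]$. *Unlimited computation* means $W\ge|U|$.

Call $B\subseteq U$ *admissible* if $|B\cap U_n|\le K$ for all $n$, and define

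$$f(B)=\sum_{n\in N}\min\{K,|B\cap U_n|\}.$$

This is the rank function of a partition matroid. It is monotone and submodular, and every admissible subset of $B$ extends to an admissible subset of $B$ of size $f(B)$. With unlimited computation,

$$\mathrm{OPT}=\max\{f(U(S)):|S|\le mR\}.\tag{2}$$

*Remark:* A *piece* is a set of users of one service. A solution is an admissible set of users divided into pieces, with each server receiving at most $R$ pieces of total size at most $W$. If we build such a solution on $m+k$ servers, keeping the $m$ most loaded servers retains a fraction $m/(m+k)$ of its value. If $m$ and $R$ are bounded, we can solve (1) exactly by enumerating placements and computing a maximum flow for each [1].

## III. Complexity Analysis

We first show where the constant $1/4$ comes from, and then convert that example into a hardness result.

### A. Limit of the LP Relaxation

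**Proposition III.1.** For every $R$ and every even $m$, there is an instance with unlimited computation in which
$$\mathrm{OPT}\le\Big(1-\frac1{4R}\Big)\Big(1+\frac3{2mR}\Big)\mathrm{LP}.$$

*Proof.* Let $K=2R$. In half of the cells, put $2R$ users, each requesting a service of its own. In each remaining cell, put $2R-1$ users of one common service and $m$ users of a service private to that cell.

Open each private service to the extent $1/m$ and all other services fully. This fills every cell and uses $mR+3/2$ slots. Scaling down and spreading evenly over the servers gives $\mathrm{LP}\ge mK/(1+\frac3{2mR})$.

The common service serves $(2R-1)m/2$ users. Once it is open, each further service adds at most one user. Hence $\mathrm{OPT}\le(2R-1)m/2+mR=(1-\frac1{4R})mK$. □

Half of the cells in this example consume all the slots. Each of the others lacks only $K/(2R)$ users, but needs a whole slot to make up the shortfall.

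### B. Hardness of Approximation

We now build instances in which it is hard to tell whether such shortfalls can be concentrated in a few cells or must be spread over all of them.

A *Label Cover* instance consists of a bipartite graph $(V,V',E)$, alphabets $\Sigma$ and $\Sigma'$, and a map $\pi_{vw}:\Sigma\to\Sigma'$ for each edge $(v,w)$. A labeling gives each $v\in V$ a label in $\Sigma$ and each $w\in V'$ a label in $\Sigma'$. It satisfies $(v,w)$ if $\pi_{vw}$ maps the label of $v$ to that of $w$.

**Theorem III.2** ([17], [18]; see [9] for regularity)**.** For every $\eta>0$ there are constant-size alphabets for which it is NP-hard, on biregular graphs, to distinguish instances where some labeling satisfies all edges from instances where every labeling satisfies at most an $\eta$ fraction.

**Theorem III.3.** For every fixed $R\ge1$ and $\epsilon>0$, it is NP-hard to distinguish fully pooled instances with $\mathrm{OPT}=mK$ from those with
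$$\mathrm{OPT}\le\Big(1-\frac1{4R+2}+\epsilon\Big)mK.$$
This holds with unlimited computation, and also with $W=2K$.

*Proof.* Take an instance from Theorem III.2 with $\eta=\epsilon^2$, and let $d$ be the degree of the vertices in $V'$. Put $q=2R$, and let $\Phi$ be the constant-size set of all maps $\phi:\Sigma'\to\{0,\dots,q-1\}$. Define

$$g=(2R^2-1)|V'||\Phi|,\qquad\theta=dg,\qquad K=q\theta.$$

*Construction.* Create $g$ *choice cells* for each $v\in V$. Create $2R^2|V|$ *test cells* of type $(w,\phi)$ for each $w\in V'$ and $\phi\in\Phi$. With $Z=|V||V'||\Phi|$, the numbers of choice cells, test cells, and all cells are

$$m_1=(2R^2-1)Z,\qquad m_2=2R^2Z,\qquad m=(4R^2-1)Z.$$

There are two kinds of services.

- For each choice cell of $v$ and each $\sigma\in\Sigma$, create $q$ *label services* with label $\sigma$. Each has $\theta$ users in that choice cell. Each also has one user in every test cell of type $(w,\phi)$ such that $(v,w)\in E$ and $\phi(\pi_{vw}(\sigma))\ne0$.
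- For each test cell, create a *backup service* with $K$ users, all in that cell.

The construction has polynomial size. Every $v$ has degree $|E|/|V|$, and $|E|=d|V'|$. The number of users that one label service has in test cells is therefore

$$\frac{|E|}{|V|}\cdot2R^2|V|\cdot|\Phi|\Big(1-\frac1q\Big)=(2R^2-R)|E||\Phi|\le(2R^2-1)|E||\Phi|=\theta.\tag{3}$$

*Completeness.* Suppose a labeling satisfies all edges. For every choice cell of $v$, open its $q$ services that carry the label of $v$. This fills all choice cells.

Consider a test cell of type $(w,\phi)$, and let $\tau$ be the label of $w$. If $\phi(\tau)\ne0$, the open services have $dgq=K$ users there. Otherwise we open its backup service, which happens in exactly $m_2/q$ test cells. All cells are now full, and the number of open services is

$$qm_1+m_2/q=\big(2R(2R^2-1)+R\big)Z=mR.$$

Give each server $R$ of these services, including at most one backup service. By (3), each label service has at most $2\theta=K/R$ users, so no server processes more than $2K$ users. Thus $\mathrm{OPT}=mK$ for every $W\ge2K$.

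*Soundness.* Suppose that no labeling satisfies more than an $\eta$ fraction of the edges. We may ignore the computation constraints. Charge $\theta$ per service, and define the profit $\Pi(S)=f(U(S))-\theta|S|$. By (2),

$$\mathrm{OPT}\le\theta mR+\max_S\Pi(S)=\frac{mK}2+\max_S\Pi(S).\tag{4}$$

Let $S$ be a smallest set of maximum profit. No choice cell has more than $q$ of its services in $S$. Otherwise, removing one would leave that cell full and would lose at most $\theta$ users in test cells by (3), so the profit would not decrease. Consequently, the users served in choice cells exactly cancel the charges for label services.

Let $D(w,\phi)$ be the number of users of open label services in a test cell of type $(w,\phi)$. This cell contributes $K-\theta$ to the profit if its backup service is open, and at most $D(w,\phi)$ otherwise. Hence

$$\Pi(S)\le m_2\Big(K-\theta+\mathbb E_{w,\phi}\big[(D(w,\phi)-(K-\theta))^+\big]\Big),\tag{5}$$

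where $w$ and $\phi$ are uniform.

Let $\xi_v(\sigma)$ be the number of open services with label $\sigma$ that belong to choice cells of $v$, divided by $gq$. Define

$$\mu_w(\tau)=\frac1d\sum_{v:(v,w)\in E}\ \sum_{\sigma:\pi_{vw}(\sigma)=\tau}\xi_v(\sigma).$$

Then $\sum_\sigma\xi_v(\sigma)\le1$, $\sum_\tau\mu_w(\tau)\le1$, and

$$D(w,\phi)=K\sum_\tau\mu_w(\tau)\,\mathbf 1[\phi(\tau)\ne0].$$

For fixed $w$, the indicators are independent with mean $1-1/q$. So $D(w,\phi)$ has mean at most $K-\theta$ and variance at most $K^2\sum_\tau\mu_w(\tau)^2\le K^2\max_\tau\mu_w(\tau)$. It follows that

$$\mathbb E_\phi\big[(D(w,\phi)-(K-\theta))^+\big]\le K\sqrt{\max_\tau\mu_w(\tau)}.$$

Now give each $v$ a random label that equals $\sigma$ with probability at least $\xi_v(\sigma)$, and give each $w$ a label maximizing $\mu_w$. In expectation, this satisfies at least an $\mathbb E_w\max_\tau\mu_w(\tau)$ fraction of the edges. That quantity is therefore at most $\eta$. By concavity of the square root, the expectation in (5) is at most $K\sqrt\eta=K\epsilon$.

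Finally, $m_2(K-\theta)=mK\frac{2R^2-R}{4R^2-1}=mK\frac R{2R+1}$. Combining (4) and (5) gives

$$\mathrm{OPT}\le mK\Big(\frac12+\frac R{2R+1}+\epsilon\Big)=mK\Big(1-\frac1{4R+2}+\epsilon\Big).\qquad\square$$

## IV. Efficient Algorithms

We now show that Theorem III.3 is nearly tight. Scaling a fractional solution by $1-\delta$ loses a $\delta$ fraction of its value. In return, it frees $\delta mR$ slots and leaves room for $\delta K$ users in every cell. If each freed slot refills one cell, we recover $R\delta^2mK$ users. The net loss is then at most a fraction $\delta-R\delta^2\le1/(4R)$. The task is to find a $\delta$ for which all the freed slots can be used this well.

### A. Rounding a Fractional Plan

We state the rounding step in a form that also covers Section V.

**Definition 1 (Plan).** Each service $l$ has a list $O_l$ of *options*. An option $o\in O_l$ consists of a set $B_o\subseteq U^l$ and a resource vector $p_o\in\mathbb Z_{\ge0}^c$. Each list includes the *idle* option $(\emptyset,0)$. For weights $z_o\ge0$, let

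$$\lambda_n(z)=\sum_oz_o|B_o\cap U_n|,\qquad\Lambda(z)=\sum_n\lambda_n(z),\qquad P(z)=\sum_oz_op_o.$$

The weights form a *plan* if $\sum_{o\in O_l}z_o=1$ for all $l$ and $\lambda_n(z)\le K$ for all $n$.

**Lemma IV.1.** Let $z^0$ be a plan, with $\Lambda=\Lambda(z^0)$ and $P=P(z^0)$. In polynomial time we can find an integer $0\le t<m/R$, a set $H\subseteq L$, and an option $o(l)\in O_l$ for each $l\notin H$, with the following properties. Writing $\delta=t/m$ and $B_0=\bigcup_{l\notin H}B_{o(l)}$,

(a) $|H|\le R(t+1)+c$;

(b) $\sum_{l\notin H}p_{o(l)}\le(1-\delta+1/m)P$ in every coordinate;

(c) $B_0$ is admissible;

(d) $f(B_0\cup U(H))\ge(1-\delta+R\delta^2)\Lambda$.

*Algorithm:* Instead of scaling the weights down, we increase the total weight $\nu_l=\sum_{o\in O_l}z_o$ of one service at a time. Let $B(z)=\bigcup_{o:z_o>0}B_o$. A cell $n$ is *crowded* if $|B(z)\cap U_n|>K$. A service is *loose* if at least two of its options have positive weight. Let $F(z)$ be the set of loose services.

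To *settle* $z$, we replace it by an optimal vertex of the following LP, and repeat until the set of crowded cells stops changing:

$$
\begin{aligned}
\max\quad&\Lambda(\hat z)\\
\text{s.t.}\quad&\hat z\ge0,\qquad\hat z_o=0\ \text{ whenever }z_o=0,\\
&\textstyle\sum_{o\in O_l}\hat z_o=\nu_l\ \ \forall l,\qquad P(\hat z)=P,\\
&\lambda_n(\hat z)=\lambda_n(z^0)\ \text{ for every cell $n$ crowded under }z.
\end{aligned}\tag{6}
$$

**Algorithm 1: Shrink and Refill**

1. Set $z\leftarrow z^0$ and $t\leftarrow0$, and settle $z$. If $|F(z)|\le R+c$, set $H\leftarrow F(z)$ and go to step 4.
2. For $t=1,2,\dots$, and within each $t$ for every $l^*\in L$ in turn:
   - save $z'\leftarrow z$;
   - add weight to the idle option of $l^*$ until $\nu_{l^*}=m/(m-t)$;
   - settle $z$;
   - if $|F(z)|\le R(t+1)+c$, go to step 3.
3. Set $G\leftarrow F(z')\cup\{l^*\}$ and $H\leftarrow F(z)$. While $|H|<\min\{|G|,R(t+1)+c\}$, add to $H$ the service of $G\setminus H$ that most increases $f(B(z)\cup U(H))$.
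4. Return $t$, $H$, and the unique positive option $o(l)$ of each $l\notin H$.

*Proof of Lemma IV.1.* Adding idle weight changes none of $B(z)$, $\lambda_n(z)$, and $P(z)$. Settling can only shrink $B(z)$, so the set of crowded cells only shrinks. By induction, the current $z$ is always feasible for (6), and $\Lambda(z)\ge\Lambda$.

Suppose a settled $z$ has $a$ crowded cells. It is a vertex of a system with $|L|+c+a$ equations, so it has at most that many positive weights. Each service has at least one, and each loose service has at least two. Therefore

$$|F(z)|\le a+c\le m+c.\tag{7}$$

The stopping test thus succeeds as soon as $R(t+1)\ge m$, which gives $t<m/R$.

*Value of a settled state.* Let $z$ be settled, with all $\nu_l\le1/(1-\delta)$. An uncrowded cell contributes $|B(z)\cap U_n|$ to $f(B(z))$. For each service $l$,

$$\sum_{o\in O_l}z_o|B_o\cap U_n|\le\nu_l\,|B(z)\cap U^l\cap U_n|,$$

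so this contribution is at least $(1-\delta)\lambda_n(z)$. A crowded cell has $\lambda_n(z)=\lambda_n(z^0)\le K$, and contributes $K\ge(1-\delta)\lambda_n(z)+\delta K$. Summing over cells and using (7),

$$f(B(z))\ge(1-\delta)\Lambda+\delta K\big(|F(z)|-c\big).\tag{8}$$

*Properties (a)–(c).* Property (a) holds by construction. For $l\notin H$, the option $o(l)$ has weight $\nu_l\ge m/(m-t+1)$. Since $P(z)=P$, this gives (b). For (c), an uncrowded cell contains at most $K$ users of $B(z)\supseteq B_0$. In a crowded cell, $|B_0\cap U_n|\le\lambda_n(z)\le K$, because all $\nu_l\ge1$.

*Property (d).* If $t=0$, this follows from (8). Otherwise let $z$ be the final state and $z'$ the preceding settled state. Both satisfy (8) with $\delta=t/m$. Define

$$\Psi(J)=f(B(z)\cup U(J)),\qquad\psi(k)=(1-\delta)\Lambda+\delta K(k-c-1).$$

The function $\Psi$ is monotone and submodular, and (8) gives $\Psi(F(z))\ge\psi(|F(z)|)$.

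Each service outside $G$ has a single positive option in $z'$ and keeps it in $z$. Hence $F(z)\subseteq G$ and $B(z')\subseteq B(z)\cup U(G)$. Applying (8) to $z'$ and using $|G|\le|F(z')|+1$ gives $\Psi(G)\ge\psi(|G|)$.

Imagine continuing the greedy additions of step 3 all the way from $F(z)$ to $G$. By submodularity, their gains are nonincreasing. Along this chain, $\Psi$ is thus a concave function of the set size, and it is at least the affine function $\psi$ at both ends. It follows that $\Psi(H)\ge\psi(|H|)$.

The state $z'$ failed a stopping test whose threshold was at least $Rt+c$. So $|G|\ge Rt+c+1$, and hence $|H|\ge Rt+c+1$. Using $\Lambda\le mK$, we obtain

$$f(B_0\cup U(H))=\Psi(H)\ge(1-\delta)\Lambda+\delta KRt\ge(1-\delta+R\delta^2)\Lambda.$$

*Complexity.* The algorithm settles at most $m|L|+1$ times, and each settling solves at most $m+1$ LPs. The coefficients of (6) depend only on the input and on $t$, so all numbers have polynomial length. □

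### B. Approximation Algorithm for Unlimited Computation

**Theorem IV.2.** With unlimited computation, a polynomial-time algorithm serves at least
$$\Big(1-\frac1{4R}\Big)\frac m{m+3}\,\mathrm{LP}$$
users. For fixed $R$ and $\epsilon>0$, there is therefore a polynomial-time $(1-\frac1{4R}-\epsilon)$-approximation.

*Proof.* Solve the relaxation of (1), and put $\bar y_u=\sum_ny_{un}$. The options of $l$ are the sets $\{u\in U^l:\bar y_u>\rho\}$, each weighted by its probability when $\rho$ is uniform in $[0,1)$. Take $c=1$, with $p_o=1$ for every nonempty option. This is a plan with $\Lambda=\mathrm{LP}$ and

$$P=\sum_l\max_{u\in U^l}\bar y_u\le\sum_{l,n}x_{ln}\le mR.$$

Apply Lemma IV.1. Open the services in $H$ and those whose returned option is nonempty. By (a) and (b), their number is at most

$$(m-t+1)R+R(t+1)+1\le(m+3)R.$$

By (d), they can serve at least $(1-\delta+R\delta^2)\mathrm{LP}\ge(1-\frac1{4R})\mathrm{LP}$ users. Place them on $m+3$ servers and keep the $m$ most loaded. For the last statement, solve instances with $m<3/\epsilon$ exactly. □

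Together with Proposition III.1, this shows that the asymptotic integrality gap of (1) with unlimited computation is exactly $1-\frac1{4R}$.

## V. Extension to Limited Computation

When $W$ is limited, a service may have to be divided among servers, and each division costs a slot. We record these divisions in the resource vectors $p_o$. We also use the following packing theorem.

**Theorem V.1** (Golubchik et al. [7], analyzing the algorithm of [6])**.** Suppose that at most $m'R$ groups contain $Y\le m'W$ users in total. In polynomial time one can assign at least $\gamma Y$ of them to $m'$ servers, where $\gamma=1-(1+\sqrt R)^{-2}$, so that each server receives at most $W$ users from at most $R$ groups.

**Theorem V.2.** For fixed $R$ and $\epsilon>0$, fully pooled SPRS with arbitrary $K$ and $W$ has a polynomial-time algorithm with ratio
$$1-\frac1{4\gamma R}-\epsilon=1-\frac1{4R}-\frac1{4R(R+2\sqrt R)}-\epsilon.$$

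The rest of this section proves the theorem.

### A. Generalized Relaxation

We may assume that $\mathrm{OPT}$ is known, by trying all values up to $|U|$. The *allowed sizes* $s_1,\dots,s_c$ are the distinct integers $\lceil(1+\epsilon)^i\rceil$ with $i\ge0$ and

$$\frac{\epsilon\,\mathrm{OPT}}{(1+\epsilon)mR}\le(1+\epsilon)^i\le\mathrm{OPT}.$$

Thus $c\le2+\log_{1+\epsilon}(mR/\epsilon)$. Write $s=(s_1,\dots,s_c)$.

An optimal solution has at most $mR$ pieces. Deleting those smaller than $\epsilon\,\mathrm{OPT}/(mR)$ loses at most $\epsilon\,\mathrm{OPT}$ users. Trimming each remaining piece to an allowed size loses a factor of at most $1+\epsilon$. So some solution with only allowed sizes serves at least $(1-2\epsilon)\mathrm{OPT}$ users.

An option of $l$ is now a pair $(B,p)$ with $B\subseteq U^l$ and $p\cdot s=|B|$. It describes cutting $B$ into $p_i$ pieces of size $s_i$, for each $i$. A *layout* is a vector $h\in\mathbb Z_{\ge0}^c$ with $\sum_ih_i\le R$ and $h\cdot s\le W$. It describes a server with $h_i$ positions for pieces of size $s_i$. Consider the LP

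$$\max\ \Lambda(z)\quad\text{s.t.}\quad z\text{ is a plan},\quad P(z)=\sum_h\beta_hh,\quad\sum_h\beta_h=m,\quad\beta\ge0.\tag{9}$$

Its optimum $\Lambda$ satisfies $(1-2\epsilon)\mathrm{OPT}\le\Lambda\le mW$.

*Complexity:* There are at most $(c+1)^R$ layouts. To separate over the dual of (9), we must maximize an expression $\sum_{u\in B}\alpha_u-\sum_i\alpha'_ip_i$ over the options of one service. For each value $k=|B|$, we take the $k$ users with the largest $\alpha_u$, and find the best $p$ with $p\cdot s=k$ by dynamic programming. The ellipsoid method [19] therefore gives an optimal solution with polynomial support. Keeping $z$ fixed and choosing a basic $\beta$, we may assume that at most $c+1$ layouts have positive weight.

### B. Generalized Algorithm

Apply Lemma IV.1 to this plan. By (c) and (d), we can extend $B_0$ with users of $U(H)$ to an admissible set $A$ with

$$|A|\ge(1-\delta+R\delta^2)\Lambda.$$

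We schedule users of $A$ in three steps.

*1) Filling the layouts:* Create $\lceil(1-\delta+1/m)\beta_h\rceil$ *base servers* with layout $h$, for each $h$. There are at most $m-t+c+2$ of them. Call $h\cdot s$ the *planned load* of such a server. Since $P\cdot s=\Lambda$, the planned loads sum to at least $(1-\delta)\Lambda$.

By (b), all pieces of the options $o(l)$ fit into these positions, and we place them there. Also create $m'=t+c+1$ empty *spare servers*. By (a), $|H|\le m'R$.

*2) Using the vacant positions:* The users of $A\setminus B_0$ form at most $|H|$ *waiting groups*, one per service. Visit in turn each base server that has fewer than $R$ pieces and load below $W$. At that server, repeat the following while a waiting group exists.

Add as many users of one waiting group as fit, forming one piece. If the load reaches $W$, move on to the next server. Otherwise that group is exhausted. If the server now holds $R$ pieces, *evict* its smallest piece and set it aside.

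Every insertion finds a free slot, and every evicted piece has size less than $W/R$. Each eviction follows the exhaustion of a group, so the number of waiting groups plus evicted pieces never exceeds $m'R$.

*3) Using the spare servers:* If no waiting group remains, put the evicted pieces on the spare servers, at most $R$ on each. All of $A$ is then served.

Otherwise every visited base server has load $W$. Every unvisited one has load $W$ or has all its positions occupied. Each base server thus carries at least its planned load, and together they serve $X\ge(1-\delta)\Lambda$ users. Apply Theorem V.1 to $\min\{|A|-X,\,m'W\}$ of the remaining users. The total served is at least

$$X+\gamma\min\{|A|-X,\,m'W\}.$$

This expression is nondecreasing in $X$. Moreover, $R\delta<1$ implies $m'W\ge\delta mW\ge\delta\Lambda\ge R\delta^2\Lambda$. In both cases we therefore serve at least

$$(1-\delta+\gamma R\delta^2)\Lambda\ge\Big(1-\frac1{4\gamma R}\Big)\Lambda$$

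users.

*Approximation guarantee:* We have used at most $m+2c+3$ servers, and we keep the $m$ most loaded. Since $c=O(\log m)$ for fixed $R$ and $\epsilon$, this loses at most an $\epsilon$ fraction once $m$ exceeds a constant. Smaller instances are solved exactly. Rescaling $\epsilon$ proves Theorem V.2. □

## VI. Performance of the Greedy Algorithms

Both greedy algorithms of [1] repeatedly place the replica that serves the most additional users, and stop when no feasible placement helps. GSP-ORS reschedules optimally after each placement, using a maximum flow. GSP-GRS never reschedules. We show that their worst-case ratio does not improve as storage grows. The example below is the classical one for greedy coverage, with replicated sets; see [13] for a related multi-coverage example.

**Theorem VI.1.** Under full pooling, GSP-ORS and GSP-GRS each serve at least $(1-1/e)\mathrm{OPT}$ users, for all $K$, $W$, and $R$. For every $R$ and $\epsilon>0$, there is an instance with unlimited computation on which each serves at most $(1-1/e+\epsilon)\mathrm{OPT}$ users, however ties are broken.

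*Proof.* We first arrange that server loads never decrease, and that a placement which leaves its server below load $W$ increases only that server's load. This is immediate for GSP-GRS.

For GSP-ORS, maintain the maximum flow by augmenting paths. Suppose a replica is placed at a server $n$ with spare capacity. Let $T$ be the set of nodes reachable from the source in the residual graph just before the placement. The only residual links that now leave $T$ are the new links into $n$. This remains true when we augment along a path that stays in $T$, enters $n$, and goes directly to the sink. So, while $n$ has spare capacity, we can use only such paths.

Call a server *slack* if its final load is below $W$. At any step, let $A$ be the served set and $\Delta=\mathrm{OPT}-|A|$. By matroid exchange, we can add $\Delta$ users of an optimal solution to $A$ while keeping it admissible. If $\Delta>0$, at least $\Delta/(mR)$ of these users request one service $l$.

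No slack server already stores $l$, since it would then have served more users. Placing $l$ at a slack server with a free slot and residual capacity $r$ would therefore gain at least $\min\{r,\Delta/(mR)\}$. If the algorithm chooses this server, its gain is less than $r$, and so is at least $\Delta/(mR)$. If the algorithm stops while a slack server has a free slot, then $\Delta=0$.

Otherwise, suppose there are $\zeta m$ slack servers. Exactly $\zeta mR$ placements are made at them, each multiplying $\Delta$ by at most $1-1/(mR)$. The other placements supply all the load of the other servers, so they gain at least $(1-\zeta)mW\ge(1-\zeta)\mathrm{OPT}$ in total. The final $\Delta$ is largest if those gains come first. Hence

$$\Delta\le\zeta\Big(1-\frac1{mR}\Big)^{\zeta mR}\mathrm{OPT}\le\zeta e^{-\zeta}\,\mathrm{OPT}\le\mathrm{OPT}/e.$$

For the example, take $k\ge3$, $m=k(k-1)^k$, and $K=mR/k$. Choose $k$ disjoint *blocks* of cells, each containing a $1/(k-1)$ fraction of the cells outside the earlier blocks. Also partition the cells into $k$ *stripes* that divide each block, and the leftover cells, equally. For each block and each stripe, create $K$ services with one user in each of its cells.

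The $kK=mR$ stripe services fill every cell. Suppose that all services of the first $j-1$ blocks and fewer than $K$ services of block $j$ have been placed, and that $M$ cells are not full. A new service of block $j$ gains $M/(k-1)$. A stripe service gains $M/k$, and a service of a later block gains less than $M/(k-1)$. Both algorithms therefore spend all their slots on block services. They serve a fraction $1-(1-\frac1{k-1})^k$ of the optimum, which tends to $1-1/e$ as $k$ grows. □

## VII. Conclusion

Unless P = NP, the best polynomial-time ratio for homogeneous, fully pooled SPRS with $R$ slots per cloud is $1-1/(4R)\pm O(1/R^2)$. With unlimited computation, it lies between $1-1/(4R)$ and $1-1/(4R+2)$. The guarantee of [1] can thus be improved substantially in this setting, but there is no PTAS for any fixed $R$, and the greedy algorithms remain at $1-1/e$.

We have not determined the exact threshold for any individual $R$. Our hard instances also use a communication capacity $K$ that grows with the input, and $W\ge2K$. The threshold may be higher when $K$ is a small constant or when computation is scarcer than communication.
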